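# LIMITS TO SMOOTHING BY MIXTURES OF POLYA TREES

Claude

*Autonomous unpublished manuscript*

Polya trees are mixed over their partitions in order to smooth away the jumps of the predictive density. We ask how much smoothing survives in large samples from a fixed density. Suppose that the density is regular with exponential tails, and that the centering family is regular with a bounded parameter set. For the usual Beta parameters $\kappa m^2$ and any mixing distribution, two posterior draws of the centering parameter then differ by at most $n^{-2+\varepsilon}$, with probability tending to 1. The exponent 2 cannot be improved in general. For a wide class of Beta parameters, possibly random, and a density outside the centering family, the Kullback–Leibler risk of the mixture is asymptotically no smaller than that of its best single tree. Finally, without restriction on the index, no mixture of balanced Polya trees on intervals has average risk below the histogram order $n^{-2/3}$ at a density whose logarithmic slope is separated from those of the centering densities.

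*AMS subject classifications.* Primary 62G20; secondary 62G07, 62F15.

*Key words and phrases.* Nonparametric Bayes, partition dependence, predictive density, model averaging.

## 1. Introduction.

The predictive density of a Polya tree jumps at the division points of its partitions. Lavine (1992) proposed to remove this defect by mixing trees with different partitions, and his Theorem 6 gives conditions under which the mixture has a continuous predictive density. Hanson and Johnson (2002) proved differentiability away from the median for scale mixtures. Mixtures have since been the usual way to model with Polya trees [Berger and Guglielmi (2001), Hanson (2006)].

These smoothness theorems concern a fixed sample. The trees, however, are averaged with posterior weights, and the weights change as the sample grows. We show that, under regularity conditions, the posterior ends by selecting a partition rather than averaging over partitions.

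Let $\Omega$ be an interval, called the cell of depth 0. Every cell $B$ is cut at a division point into a left child $B_0$ and a right child $B_1$. A random probability $P$ has a Polya tree distribution if the variables $Y_B=P(B_0\mid B)$ are independent and Beta distributed. We allow constant $Y_B$ as a limiting case. The mean $G=E[P]$ is assumed to have a density $g$, the centering density. A distribution and its c.d.f. are denoted by the same letter.

DEFINITION 1. A Polya tree is *$\beta$-balanced*, where $\beta>0$, if $\beta\le E[Y_B]\le1-\beta$ for all $B$. It is *canonical* with parameters $a=(a_m)$ if its cells of depth $m$ are the intervals between the quantiles $G^{-1}(k2^{-m})$, and $Y_B\sim\mathrm{Beta}(a_m,a_m)$ for $B$ of depth $m-1$. We then write $a_B=a_m$. The value $a_m=\infty$ means $Y_B=1/2$.

In a mixture, an index $u$ is drawn from a distribution $H$, and $P$ is drawn from a tree depending on $u$. Let $X_1,X_2,\dots$ be i.i.d. with density $f$ and distribution $F$. Given $X_1,\dots,X_n$, let $\pi_n$ be the posterior of $u$, let $f_u$ be the predictive density of tree $u$, and let $f_H=\int f_u\,\pi_n(du)$. The risks are
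$$r_n(u)=E\int f\log\frac f{f_u},\qquad r_n(H)=E\int f\log\frac f{f_H}.$$

The main results are the following.

1. *The posterior collapses onto one partition* (Theorem 4). Take canonical trees with $a_m=\kappa m^2$, a regular centering family with bounded parameter set, and a regular $f$. The posterior of the centering parameter has width at most $n^{-2+\varepsilon}$. The partitions being averaged thus differ by far less than the typical gap between neighboring observations.

2. *Averaging gains nothing to first order* (Theorem 3). For such families and $f$ outside the family, $r_n(H)\ge(1-o(1))\inf_u r_n(u)$, even when the Beta parameters have a finite-dimensional prior. Moreover, $f_H$ is proportional to the predictive density of one tree drawn from the posterior, up to an error negligible against the risk. Section 3.2 extends the risk bound to exponential and normal scale mixtures with unbounded index.

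3. *No choice of mixing distribution beats the histogram* (Theorem 1). For any mixture of $\beta$-balanced trees whose centering densities are separated in slope from $f$, the average of $r_0(H),\dots,r_{n-1}(H)$ is at least $cn^{-2/3}$.

Averaging with fixed weights behaves differently. Averages of shifted histograms attain squared error $n^{-4/5}$ at twice differentiable densities [Scott (1985); see also Arlot and Genuer (2014)]. Randrianarisoa (2022), the closest work to ours, averages shifted Polya trees inside the prior and obtains nearly optimal rates for every smoothness. That prior is not a mixture in the above sense, nor is the randomized tree of Paddock, Ruggeri, Lavine and West (2003).

Rates for Hölder smoothness at most 1 were obtained on a fixed dyadic partition by Castillo (2017), Castillo and Mismer (2021) and Castillo and Randrianarisoa (2022). The usual explanation of this limit is that draws from the prior are rough. That explanation does not cover the predictive density of a mixture, which is an average of draws and can be smooth.

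## 2. Theory.

We first treat arbitrary mixtures, and then develop the finer results for a finite-dimensional index. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. *The histogram rate.*

The following condition keeps $f$ away from the centering densities $g_u$. By Section 3.1, it holds for the whole normal family whenever $f$ is positive, continuously differentiable and not normal.

**(S)** There is $c_0\in(0,1)$ such that every $u$ has an interval $I_u$ of length $c_0$ on which $c_0\le f\le1/c_0$ and $\log(f/g_u)$ has a continuous derivative of absolute value at least $c_0$.

Fix a $\beta$-balanced tree satisfying (S). Put $\gamma_B=E[Y_B]$ and $Q_P(B)=P(B_0)-\gamma_BP(B)$. Divide the middle third of $I_u$ into $k$ equal open windows $W$, and let $B(W)$ be the smallest cell containing $W$. These cells are distinct, because the division point of $B(W)$ lies in $W$. Each has $F$-mass at least $c/k$.

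LEMMA 1. *For all but at most $C$ windows, $|Q_F(B(W))|\ge cF(B(W))^2$. The constants depend only on $\beta$ and $c_0$.*

PROOF. Suppose first that $B=B(W)\subset I_u$ and, without loss of generality, that $p=f/g_u$ increases there. Let $e$ be the division point. Averaging $1/p$ with respect to $F$ on each child gives
$$\frac{G(B_0)}{F(B_0)}\ge\frac{1+c|B_0|}{p(e)},\qquad \frac{G(B_1)}{F(B_1)}\le\frac{1-c|B_1|}{p(e)}.$$
By balance, $\gamma_B-F(B_0\mid B)\ge c|B|\ge cF(B)$.

Otherwise $B$ contains an outer third of $I_u$, so $F(B)\ge c_0^2/3$. The cells $B(W)$ containing the right third are nested and have disjoint left children. All but $C$ of them therefore satisfy $F(B_0)\le\beta F(B)/2$, which gives $|Q_F(B)|\ge\beta F(B)/2$. The left third is symmetric. □

THEOREM 1. *For every mixture of $\beta$-balanced Polya trees satisfying* (S),
$$\sum_{j=0}^{n-1}r_j(H)\ge cn^{1/3},\qquad n\ge n_0,$$
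*where $c$ and $n_0$ depend only on $\beta$ and $c_0$.*

PROOF. As in other Bayesian lower bounds [e.g., Castillo (2008)], we show that a neighborhood of $F$ has small prior mass. Let $\|P-F\|$ be the supremum of $|P(A)-F(A)|$ over unions $A$ of at most $k$ intervals.

Fix $u$ and discard the exceptional windows of Lemma 1. Call $W$ and $B=B(W)$ bad if $Q_P(B)Q_F(B)\le0$. A bad cell has $|Q_P(B)-Q_F(B)|\ge cF(B)/k$. The maximal bad cells are disjoint and number at most $k$, so their total $F$-mass is at most $Ck\|P-F\|$. Hence there are at most $Ck^2\|P-F\|$ bad windows.

If $B$ is not bad, then $Y_B$ lies strictly on a prescribed side of its mean. These events are independent. Each has probability at most $1-c$, because a nonconstant Beta variable with mean in $[\beta,1-\beta]$ has kurtosis bounded in terms of $\beta$. For a small constant $\varepsilon$ and large $k$, Hoeffding's inequality gives
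$$\Pr[\|P-F\|\le\varepsilon/k]\le e^{-ck}.$$
This holds for each tree, and hence for the mixture.

Let $P_n$ be the empirical measure. For a sample from any $P$, the Vapnik–Chervonenkis bound gives $E\|P_n-P\|\le C\sqrt{k/n}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. Take $k=\lfloor bn^{1/3}\rfloor$, with $b$ so small that this bound is at most $\varepsilon/(4k)$. By the bounded differences inequality, $\|P_n-P\|>\varepsilon/(2k)$ has probability at most $e^{-ck}$.

The event $\|P_n-F\|\le\varepsilon/(2k)$ therefore has probability at least $1/2$ under $F^n$, and at most $2e^{-ck}$ under the marginal law of the data in the mixture. The Kullback–Leibler divergence between these two laws is at least $ck-C$. By the chain rule it equals $\sum_{j<n}r_j(H)$. □

The index in Theorem 1 may be infinite dimensional and may randomize every division point and every Beta parameter. Random stopping, as in the univariate optional Polya tree of Wong and Ma (2010), is included.

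### 2.2. *Measuring the amount of averaging.*

Let $\pi^x$ be the posterior of $u$ after adding an observation $x$, so that $d\pi^x/d\pi_n=f_u(x)/f_H(x)$. If the mixture averages densities of different shapes, then $\pi^x$ must depend on $x$. We measure this dependence by the symmetrized Kullback–Leibler divergence $J$.

Let $(X_i,X_i')$, $i\le n+1$, be i.i.d. exchangeable pairs with marginal density $f$. Let $f_{u,i}$ be the predictive density of tree $u$ given the $X_j$ with $j\ne i$, and put
$$\Phi(u)=\sum_{i=1}^{n+1}\log\frac{f(X_i)}{f_{u,i}(X_i)},\qquad \Phi'(u)=\sum_{i=1}^{n+1}\log\frac{f(X_i')}{f_{u,i}(X_i')}.$$
Both sums have mean $(n+1)r_n(u)$. We write $\pi(\Phi)=\int\Phi\,d\pi$.

THEOREM 2. *If $\sup_u|\log(f/f_u)(X_{n+1})|$ is integrable, then*
$$r_n(H)\ge\frac{E\,\pi_{n+1}(\Phi)}{n+1},\qquad E\,J(\pi^{X_{n+1}},\pi^{X'_{n+1}})=\frac{2E\,\pi_{n+1}(\Phi'-\Phi)}{n+1}.\tag{1}$$

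PROOF. Put $L_x(u)=\log(f/f_u)(x)$. Then
$$\pi^x(L_x)=\log(f/f_H)(x)-\mathrm{KL}(\pi^x,\pi_n),$$
$$J(\pi^x,\pi^{x'})=\pi^x(L_{x'}-L_x)+\pi^{x'}(L_x-L_{x'}).$$
Take $(x,x')=(X_{n+1},X'_{n+1})$. The last two terms have equal expectations. Since $\pi^x=\pi_{n+1}$ is symmetric in the observations, the term with index $n+1$ may be replaced by the average over all indices. □

Related formulas connect generalization error with symmetrized Kullback–Leibler information [Aminian, Bu, Toni, Rodrigues and Wornell (2021)], and cross-validation with posterior variance [Watanabe (2010)]. Our use of (1) resembles the integration by parts that gives concentration of low-temperature Gibbs measures in the theory of spin glasses. We apply it once to independent pairs and once to pairs that are very close together.

### 2.3. *Leave-one-out sums.*

From now on the trees are canonical. The index is $u=(\theta,a)\in K\times\mathscr A$ and the centering density is $g_\theta$. We assume the following.

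**(A1)** The density $f$ is positive and continuously differentiable on $\Omega$, with $f(x)\le Ce^{-|x|/C}$ and $|\log f(x)|+|(\log f)'(x)|\le C(1+|x|)^C$.

**(A2)** The $g_\theta$ are positive and continuously differentiable in $x$. For some $D\ge1$, the set $K$ lies in the ball of radius $D$ in $\mathbb R^d$, and for $\theta,\theta'\in K$ with $|\theta-\theta'|\le1$,
$$|\log g_\theta(x)|+|(\log g_\theta)'(x)|\le D(1+|x|)^C,$$
$$|\log(g_\theta/g_{\theta'})(x)|+|G_{\theta'}^{-1}(G_\theta(x))-x|\le D(1+|x|)^C|\theta-\theta'|.$$

**(A3)** The sequences in $\mathscr A$ are nondecreasing and bounded below by one sequence $a^*$ with $\sum1/a_m^*<\infty$. For $\varepsilon<1$, at most $C\varepsilon^{-C}$ balls of radius $\varepsilon$ cover $\mathscr A$ in the metric $\sum_m|1/a_m-1/a_m'|$.

The summability in (A3) is Kraft's (1964) condition for absolute continuity. The set $\mathscr A$ may contain all sequences $\kappa m^s$ with $\kappa\ge\kappa_0>0$ and $s\ge s_0>1$, together with their truncations to finite trees. For use in Section 3.2 we let $K$, $H$ and $D\le n$ depend on $n$. No constant depends on them.

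We call a quantity *negligible* if it is $O(n^{-q})$ for every $q$. We write $\xi\prec\zeta$ if $\Pr[|\xi|>n^\eta\zeta]$ is negligible for every $\eta>0$, uniformly in $u$. The symbol $\Lambda$ denotes a power of $\log n$ that may change from line to line.

Let $N_B$ be the number of observations in $B$. The predictive density is [Lavine (1992), Section 2.2]
$$f_u(x)=g_\theta(x)\prod_{B\ni x}\frac{2(a_B+N_{B'})}{2a_B+N_B},\tag{2}$$
where $B'$ is the child of $B$ containing $x$. The logarithm of each factor is at most $N_B/a_B$ in absolute value, so $|\log(f_u/g_\theta)|\le Cn$. Thus Theorem 2 applies. Also, every moment of $\sup_u|\Phi|$, and of the similar variables below, grows at most polynomially in $n$. Events of negligible probability can therefore be ignored in their moments.

For a cell $B$ put $\nu=nF(B)$ and $w=2a_B/(2a_B+\nu)$. Let $y_*$ be the smaller of $F(B_0\mid B)$ and $F(B_1\mid B)$, let $\delta=1-2y_*$, and define
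$$t_B=\frac{\nu w^2\delta^2}{y_*+w}+(1-\delta^2)(1-w)^2.$$
The two terms represent squared bias and variance.

LEMMA 2. $nr_n(u)\ge c\sum_Bt_B$.

PROOF. Write $a=a_B$, and let $\hat y$ be the predictive conditional probability of the lighter child. By the chain rule, $r_n(u)\ge\sum_BF(B)E\,\mathrm{kl}(y_*,\hat y)$, where $\mathrm{kl}$ is the Bernoulli divergence. Given $N_B=j$, the variable $\hat y$ has mean $y_*+w_j\delta/2$, where $w_j=2a/(2a+j)$, and variance $j(1-\delta^2)/(4(2a+j)^2)$.

By Jensen's inequality and $\mathrm{kl}(y,z)\ge(\sqrt y-\sqrt z)^2$, the conditional mean of the divergence is at least $w_j^2\delta^2/(16(y_*+w_j))$. With probability at least $1/2$ we have $j\le2\nu$, and then $w_j\ge w/2$. This gives the first term of $t_B$.

The second term follows from $\mathrm{kl}(y,z)\ge2(y-z)^2$ and
$$E\frac{N_B}{(2a+N_B)^2}=\nu\,E\frac1{(2a+1+N^*)^2}\ge\frac{\nu}{(2a+1+\nu)^2},$$
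where $N^*$ is binomial with parameters $n-1$ and $F(B)$. □

Put $T=\log^2n$. Call a cell *live* if it meets $[-T,T]$ and has $F$-mass greater than $e^{-T}$. On $\Omega\cap[-T-1,T+1]$ we have $g_\theta\ge e^{-D\Lambda}$, and $\log(f/g_\theta)$ has total variation at most $D\Lambda$. On a cell with $\delta>1/2$, this function oscillates by at least $\log3$. Since cells of equal depth are disjoint,
$$\text{live cells have depth less than }m_0=D\Lambda,\ \text{ and at most }D^2\Lambda\text{ of them have }\delta>1/2.\tag{3}$$

An *$\ell$-pair* is obtained by drawing $X$ from $f$ and setting $F(X')=F(X)\pm\ell$ with a random sign. If this value is outside $(0,1)$, set $X'=X$. The pair is exchangeable. A given point separates it with probability at most $\ell$, with equality unless the point is within $F$-distance $\ell$ of an end of $\Omega$.

LEMMA 3. (a) *For any exchangeable pairs,*
$$\sup_u\frac{|\Phi(u)-E\Phi(u)|+|\Phi'(u)-E\Phi'(u)|}{\sqrt{Dnr_n(u)}+D^{3/2}}\prec1.$$
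(b) *If $D$ is fixed, then for $\ell$-pairs, uniformly in $n^{-2}\le\ell\le n^{-1}$,*
$$\sup_u|\Phi(u)-\Phi'(u)|\prec n\sqrt\ell.$$

PROOF. Let $\mathscr G$ be the event that

- all the points $X_i,X_i'$ lie in $[-T,T]$;
- points with different indices are more than $e^{-T}$ apart in $F$-distance;
- for every interval $A$, the numbers of $X_i$ and of $X_i'$ in $A$ are within $T\sqrt{nF(A)+1}$ of $nF(A)$.

Its complement has negligible probability, by (A1) and Bernstein's inequality on a grid of quantiles. The event does not depend on $u$. The bounds obtained from it in Step 1 remain valid after deleting at most $T$ pairs.

*Step 1: the effect of one pair.* Write $Z_i=X_i$ when treating $\Phi$, and $Z_i=X_i'$ when treating $\Phi'$. Let $d_j$ be the sum in question minus the same sum computed without pair $j$. By (2),
$$d_j=\log\frac{f}{f_{u,j}}(Z_j)-\sum_{B\ni X_j}\big[S(B',a_B)-S(B,2a_B)\big],\tag{4}$$
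$$S(B,b)=\sum_{i\ne j}1\{Z_i\in B\}\log\Big(1+\frac1{b+N_B^{ij}}\Big),$$
where $N_B^{ij}$ counts the $X_k\in B$ with $k\ne i,j$.

Work on $\mathscr G$. Only live cells $B$ contribute to (2) and (4). For $b\ge a_1^*$, each count $N$ of a cell satisfies $b+N\ge(b+\nu)/\Lambda$. Using $|\log(1+1/z)-1/z|\le z^{-2}$, we obtain
$$\Big|S(B,b)-\frac\nu{b+\nu}\Big|+\Big|\log\frac{b+N}{b+\nu}\Big|\le\Lambda\frac{\sqrt{\nu+1}}{b+\nu}.\tag{5}$$
Each factor of (2) has logarithm $O(\log n)$, so (3) and (5) give
$$|\log(f/f_{u,j})(Z_j)|+|d_j|\le D\Lambda\quad\text{for all }u.\tag{6}$$

We need a finer bound in mean square. For a child $B'$ of $B$ put $a=a_B$, $y=F(B'\mid B)$, $\nu'=\nu y$ and $\bar y=(a+\nu')/(2a+\nu)=(1-w)y+w/2$. Then $y/\bar y\le2$ and
$$\frac{\nu'}{a+\nu'}-\frac\nu{2a+\nu}=(1-w)\Big(\frac y{\bar y}-1\Big).$$
Hence (4) and (5) yield $|d_j|\le\Lambda(V(X_j)+V(X_j'))$, with the nonrandom function
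$$V(x)=|R(x)|+\sum_{\text{live }B\ni x}\Big(\Big|\log\frac y{\bar y}\Big|+\frac{\sqrt{\nu'+1}}{a+\nu'}+\frac{\sqrt{\nu+1}}{a+\nu}\Big).$$
Here $R(x)=\log[f(x)G_\theta(A)/(g_\theta(x)F(A))]$, and $A$ is the largest cell containing $x$ that is not live.

On $[-T,T]$ we have $|R|\le D\Lambda$. Indeed, either $A\subset[-T-1,T+1]$, or $F(A)\ge e^{-\Lambda}$ and $G_\theta(A)\ge2^{-m_0}$. If also $f(x)\ge n^{-10}$, then $A$ has negligible length by (A1), and $R(x)$ is negligible. Thus $n\int_{-T}^TfR^2\le1$.

Next,
$$y\log^2(y/\bar y)\le8(\sqrt y-\sqrt{\bar y})^2\le Cw^2\delta^2/(y_*+w).$$
Put $v_B=\nu(\nu+1)/(a+\nu)^2$, and note that $\nu'(\nu'+1)/(a+\nu')^2\le Cv_B$. The Cauchy–Schwarz inequality over depths gives
$$n\int_{-T}^TfV^2\le2+Cm_0\sum_{\text{live }B}(t_B+v_B).$$

To sum the $v_B$, distinguish three kinds of live cell. Those with $\delta>1/2$ contribute at most $D^2\Lambda$, since $v_B\le C$. Those with $\delta\le1/2$ and $\nu\ge1$ have $v_B\le Ct_B$. The others have $v_B\le2\nu/a_B^2$, and we group them by their smallest ancestor $B^*$ with $\nu\ge1$. The union of a group has $F$-mass at most $2/n$. A point lies in at most $CT$ of its cells, because each reduces $F$-mass by a factor $3/4$. Since $a$ is nondecreasing, the group contributes at most $\Lambda/a_{B^*}^2\le\Lambda v_{B^*}$, and $B^*$ is of one of the first two kinds. By Lemma 2,
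$$n\int_{-T}^TfV^2\le\Lambda D\,(nr_n(u)+D^2).\tag{7}$$

*Step 2: fixed $u$.* For martingale differences $\xi_j$ and $q\ge2$, the Burkholder–Rosenthal inequality [Burkholder (1973)] states that
$$\Big\|\sum\xi_j\Big\|_q\le C_q\Big\{\Big\|\sum E[\xi_j^2\mid\mathscr F_{j-1}]\Big\|_{q/2}^{1/2}+\Big(\sum E|\xi_j|^q\Big)^{1/q}\Big\}.$$
Revealing the pairs in order gives $\xi_j=E[d_j\mid\mathscr F_j]-E[d_j\mid\mathscr F_{j-1}]$. If $E_j$ denotes integration over pair $j$ alone, it follows that
$$\|\Phi-E\Phi\|_q\le C_q\big\{\|nE_jd_j^2\|_{q/2}^{1/2}+n^{1/q}\|d_j\|_q\big\}.\tag{8}$$
The same holds for $\Phi'$ and for $\Phi-\Phi'$, with their own increments. Since $q$ is arbitrary, (6)–(8) prove (a) for fixed $u$.

For (b), subtract the two versions of (4). The difference has three parts, each bounded by $\Lambda$ on $\mathscr G$. We bound their contributions on $\mathscr G$ to $nE_jd_j^2$.

The first part is the difference of $\log(f/g_\theta)$ at $X_j$ and $X_j'$. Its square is at most $\Lambda|X_j-X_j'|$. Integrating the separation probability over $[-T,T]$ shows that it contributes at most $\Lambda n\ell$.

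The second is the difference of $\log(f_{u,j}/g_\theta)$. It vanishes unless the pair is separated by the division point of a live cell containing some $X_i$ with $i\ne j$. There are at most $nm_0$ such points, so it contributes at most $\Lambda n^2\ell$.

For the third, let $s_B$ be the number of pairs $i\ne j$ with exactly one member in $B$. Then $s_B\le\Lambda$, and the two versions of $S(B,b)$ differ by at most $\Lambda s_B/(1+\nu)$. The contribution is therefore at most
$$\Lambda\sum_{\text{live }B}\min(\nu,1)s_B.$$
This sum is also a sum over $i$ of independent nonnegative terms. Each is at most $2m_0$ and has mean at most $2m_0n\ell$. By Bernstein's inequality the sum is $\prec n^2\ell$. Now (8) proves (b) for fixed $u$.

*Step 3: uniformity.* Take a net in $K\times\mathscr A$ of mesh $n^{-6}$ and polynomial size. Step 2 holds simultaneously on the net. Let $u=(\theta,a)$ be within $n^{-6}$ of the net point $u'=(\theta',a')$. Replacing $a$ by $a'$ changes the logarithm of a factor of (2) by at most $n|1/a_m-1/a_m'|$. Thus this replacement changes $\Phi$ and $\Phi'$ by $o(1)$, and so does replacing the leading factor $g_\theta$ by $g_{\theta'}$.

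The products in (2) depend on the partition only through the depths at which points with different indices are separated. These depths under $\theta$ equal the depths under $\theta'$ of the images of the points by $G_{\theta'}^{-1}\circ G_\theta$. On $\mathscr G$, this map moves each point by at most $\rho=n^{-4}$.

Say that index $i$ is *exposed* by $j\ne i$ if a point of pair $i$ is within $\rho$ of an endpoint of a $\theta'$-cell of depth at most $m_0$ containing a point of pair $j$. Consider two points with different unexposed indices. Their smallest common cell is live, and both are farther than $\rho$ from its endpoints and its division point. Their separation depth is therefore unchanged.

Suppose that $3k$ indices are exposed, and choose an exposing index for each. A graph of out-degree at most 1 is 3-colorable, so some $k$ of these indices are all exposed by indices outside that set of $k$. Conditioning on the outside pairs gives
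$$\Pr[\text{at least }3k\text{ indices are exposed}]\le(Cn^2m_0\rho)^k.\tag{9}$$
Outside a negligible event, at most $T$ indices are exposed at each net point. Delete those pairs one at a time and use (6). This gives $|\Phi(u)-\Phi(u')|\le D\Lambda$ for all $u$ simultaneously, and likewise for $\Phi'$. Taking expectations gives $n|r_n(u)-r_n(u')|\le D\Lambda$. Both assertions follow. □

### 2.4. *The risk of a mixture.*

Write $\operatorname{Var}_fh$ for the variance of $h(X)$ when $X$ has density $f$. The quantity $\operatorname{Var}_f\sqrt{f_1/f_2}$ measures how far $f_1$ is from being proportional to $f_2$. When $f_2=f$, it is within a factor 2 of the squared Hellinger distance.

THEOREM 3. *Assume* (A1)–(A3), *and suppose that for some $\tau>0$ and all large $n$,*
$$\inf_u nr_n(u)\ge n^\tau D^{3/2}.\tag{10}$$
*Then for $0<\tau'<\tau/2$, all large $n$ and every $H$ on $K\times\mathscr A$,*
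$$r_n(H)\ge(1-n^{-\tau'})\inf_ur_n(u),\qquad E\int\operatorname{Var}_f\sqrt{f_u/f_H}\;\pi_n(du)\le n^{-\tau'}r_n(H).$$
*If* (S) *holds and $D\le n^{1/7}$, then $\inf_ur_n(u)\ge cn^{-2/3}$. In that case* (10) *is automatic, and $r_n(H)\ge cn^{-2/3}$ for every large $n$.*

PROOF. By (10), the denominator in Lemma 3(a) is at most $2n^{-\tau/2}nr_n(u)$. Put $\bar r=E\,\pi_{n+1}(r_n)$ and take $X_i'$ independent of $X_i$. For every $\eta>0$ and large $n$, (1) gives
$$r_n(H)\ge(1-n^{\eta-\tau/2})\bar r,\qquad E\,J(\pi^{X_{n+1}},\pi^{X'_{n+1}})\le n^{\eta-\tau/2}\bar r.$$
The first inequality of the theorem follows. For the second, $J$ dominates squared Hellinger distance, so
$$J(\pi^x,\pi^{x'})\ge\int\Big(\sqrt{(f_u/f_H)(x)}-\sqrt{(f_u/f_H)(x')}\Big)^2\pi_n(du).$$
The mean of the integrand over $x$ and $x'$ is twice the stated variance.

Finally, apply Lemma 1 with $k=\lceil n^{1/3}\rceil$. For a canonical tree $|Q_F(B)|=\delta F(B)/2$, so there are $k-C$ live cells with $\nu\delta^2\ge c$. By (3), all but $o(k)$ of them have $\delta\le1/2$. For these, $t_B\ge c(w^2+(1-w)^2)\ge c$, and Lemma 2 applies. □

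For fixed $K$ and $D$ and $a_m=\kappa m^2$, condition (S) is not needed. A fixed interval contains at least $cn/\log^2n$ cells with $\nu\asymp\log^2n$ and $\delta\le1/2$, and each has $t_B\ge c$. So (10) holds for every $\tau<1$.

Theorem 3 leaves room for a mixture to be useful in finding a good tree. What it excludes is any further first-order benefit from combining trees.

### 2.5. *The posterior of the index.*

We add an identifiability condition.

**(A4)** There is a bounded interval $I\subset\Omega$ such that, for all $\theta\ne\theta'$ in $K$,
$$c|\theta-\theta'|\le|(\log(g_\theta/g_{\theta'}))'|\le C|\theta-\theta'|$$
on some subinterval of $I$ of length $c$.

THEOREM 4. *Assume* (A1)–(A4) *with $K$ and $D$ fixed, and suppose that $\sup_{a\in\mathscr A}a_m=e^{o(m)}$. Let $\theta$ and $\theta'$ be the centering parameters of two conditionally independent draws from $\pi_n$.*

(i) *For every $\eta>0$ there is $C_\eta$ such that, for every $H$,*
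$$\Pr\big[|\theta-\theta'|>t/n^2\big]\le C_\eta n^\eta t^{-1/2},\qquad1\le t\le n.$$

(ii) *Suppose also that $\Omega$ is bounded, $\mathscr A$ is a single sequence, $K$ is a convex body, and $H$ has a density bounded away from $0$ and $\infty$. Then*
$$\frac{\log|\theta-\theta'|}{\log n}\to-2\quad\text{in probability}.$$

PROOF. The plan for (i) is to show that two trees with different $\theta$ jump in different places. A posterior charging both would then be more sensitive to a small displacement of one observation than Lemma 3(b) permits.

*Step 1: the size of the predictive density.* On and near $I$, the densities $f$ and $g_\theta$ are bounded away from 0 and $\infty$. With probability at least $1-n^{-2}$, every interval has a count within $C(\sqrt{\nu\log n}+\log n)$ of its mean $\nu$. We claim that on this event
$$\sup_u\sup_{x\in I}|\log f_u(x)|=o(\log n).\tag{11}$$

Fix a small $\varepsilon>0$. Down to depth $(1-\varepsilon)\log_2n$, the cells containing $x$ have $\nu\ge cn^\varepsilon$ and $a_B=n^{o(1)}$. Their factors in (2) equal $2F(B'\mid B)(1+O(n^{-\varepsilon/3}))$, so their product is bounded away from 0 and $\infty$. At most $\varepsilon\log_2n+C$ further cells have $\nu\ge C'\log n$. For large $C'$, each of their factors is bounded away from 0 and $\infty$, by constants independent of $\varepsilon$. The remaining cells have $N_B\le C\log n$, and by (A3) they contribute $o(\log n)$ to the logarithm. This proves (11). The argument is unaffected by deleting a bounded number of observations.

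*Step 2: different trees have different division points.* Fix a small $\eta>0$, let $n^{-2}\le\ell\le n^{-1-2\eta}$, and choose $m$ with $2^m\asymp n^{1+\eta}$. Call the grandchildren of a cell its quarters. Choose a constant $k_0$ so that, among cells meeting $I$, any cell of depth $m+k_0$ of one tree is shorter than any cell of depth $m+2$ of another.

Call a $\theta$-cell of depth $m$ in $I$ *unmatched* if its division point is at $F$-distance more than $3\ell$ from all endpoints of $\theta'$-cells of depth $m+k_0$. We claim that, for a large constant $C_1$,
$$|\theta-\theta'|\ge C_1\ell\quad\text{implies that at least }c2^m\text{ cells are unmatched}.\tag{12}$$

Put $\psi=G_{\theta'}\circ G_\theta^{-1}$ and $z_k=2^{m+k_0}\psi((k+\frac12)2^{-m})$. If the $k$th cell is matched, then $z_k$ is within $C_22^m\ell$ of an integer. By (A4), there is an interval of length $c$ on which $\psi''$ has constant sign and $|\psi''|\asymp|\theta-\theta'|$. Within it,
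$$|z_{k+j}-2z_k+z_{k-j}|\asymp j^22^{-m}|\theta-\theta'|.$$
Take $j=\lceil2^m(A\ell/|\theta-\theta'|)^{1/2}\rceil$. Since $2^m\sqrt\ell\to\infty$, the right side is of order $A2^m\ell$, which tends to 0. For a large constant $A$, the second difference lies between $5C_22^m\ell$ and $1/2$. Hence cells $k-j$, $k$ and $k+j$ cannot all be matched. If $C_1$ is large relative to $A$, there are $c2^m$ such triples within the interval. This proves (12).

*Step 3: different trees have different jumps.* The middle halves of the first quarters of the unmatched cells have total $F$-mass at least $c$. By Hoeffding's inequality they contain at least $cn$ observations, outside a negligible event. This holds simultaneously for all pairs in a net of mesh $n^{-6}$ that satisfy the hypothesis of (12). By (A2), passing from a net point to a nearby parameter moves the division points in $I$ by $O(n^{-6})$. So for every pair with $|\theta-\theta'|\ge2C_1\ell$, at least $cn$ observations lie in first quarters of unmatched cells, provided we replace $3\ell$ by $2\ell$ in the definition.

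The number of observations having another within $F$-distance $C2^{-m}$ has mean $O(n^{1-\eta})$. By the bounded differences inequality it is $o(n)$, outside a negligible event. Hence at least $cn$ unmatched cells contain exactly one observation, located in the first quarter.

Let $B$ be such a cell, with division point $e$, and let $W$ be the set of points within $F$-distance $\ell$ of $e$. Let $u=(\theta,a)$ and $u'=(\theta',a')$. The set $W$ lies in one $\theta'$-cell of depth $m+k_0$. That cell is contained in the two middle quarters of $B$, and so is empty. Thus $f_{u'}/g_{\theta'}$ is constant on $W$. By contrast, (2) shows that $f_u/g_\theta$ takes two values on $W$, one on each side of $e$, with ratio
$$\frac{a_{m+1}+1}{a_{m+1}}\cdot\frac{2a_{m+2}}{2a_{m+2}+1}\ge1+\frac1{2a_{m+1}+1}.$$

For an $\ell$-pair $(x,x')$ put $\Delta_u=\log(f_u(x')/f_u(x))$. If $e$ separates the pair, then $|\Delta_u-\Delta_{u'}|\ge n^{-o(1)}$. The pair is separated by one of these $cn$ division points with probability at least $cn\ell$.

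*Step 4: proof of* (i). Symmetrizing the formula $J(\pi^x,\pi^{x'})=\pi^{x'}(\Delta)-\pi^x(\Delta)$ gives
$$J(\pi^x,\pi^{x'})=\frac12\iint(\Delta_u-\Delta_{u'})(e^{\Delta_u}-e^{\Delta_{u'}})\frac{f_u(x)f_{u'}(x)}{f_H(x)f_H(x')}\,\pi_n(du)\pi_n(du').$$
The integrand is nonnegative. By (11) it is at least $n^{-o(1)}(\Delta_u-\Delta_{u'})^2$ for $x,x'\in I$. Step 3 therefore yields
$$E\,J(\pi^{X_{n+1}},\pi^{X'_{n+1}})\ge n^{1-o(1)}\ell\,\big(\Pr[|\theta-\theta'|\ge2C_1\ell]-Cn^{-2}\big).$$
By (1) and Lemma 3(b), the left side is at most $n^\eta\sqrt\ell$. Hence
$$\Pr[|\theta-\theta'|\ge2C_1\ell]\le Cn^{2\eta}(n^2\ell)^{-1/2}.$$
This covers $2C_1\le t\le n^{1-2\eta}$. Smaller $t$ are trivial, and larger $t\le n$ follow by monotonicity at the cost of a factor $n^\eta$. Since $\eta$ is arbitrary, (i) follows.

*Step 5: proof of* (ii). Now (11) holds on all of $\Omega$. Fix $\varepsilon>0$, and repeat Step 3 of Lemma 3 with $X_i'=X_i$, $\rho=n^{-2-\varepsilon/2}$ and a net of mesh $c\rho$. By (9) there is a constant $k$ such that, with probability tending to 1, fewer than $3k$ observations are exposed at each net point.

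Factor the marginal likelihood into that of the unexposed observations and the successive predictive densities of the exposed ones. Within distance $2c\rho$ of the net point, the first factor changes only through $\prod g_\theta(X_i)$, and hence by a factor $1+o(1)$. Each of the other factors is $n^{o(1)}$ by (11). The posterior density thus varies by a factor $n^{o(1)}$ on every ball of radius $c\rho$ in $K$.

It follows that every ball of radius $n^{-2-\varepsilon}$ has posterior mass at most $n^{-d\varepsilon/2+o(1)}$. Together with (i), this proves (ii). □

## 3. Examples.

### 3.1. *Normal centering.*

Let $g_\theta$ be the normal density with $\theta=(\mu,\sigma)$. Suppose that $f$ is positive, continuously differentiable and not normal. Then $(\log f)'$ is not affine on some compact interval. On that interval the functions
$$\frac{(\log f)'(x)+b_0+b_1x}{1+|b_0|+|b_1|},\qquad b_0,b_1\in\mathbb R,$$
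are equicontinuous, and their supremum norms are bounded away from 0. So (S) holds for the entire family, and Theorem 1 applies to every prior on the location, the scale and the Beta parameters. The same argument works for the exponential family and the centered normal family, when $f$ is not a member.

If $K$ is compact in $\mathbb R\times(0,\infty)$, then (A2) holds because $G_{\theta'}^{-1}(G_\theta(x))=\mu'+\sigma'(x-\mu)/\sigma$. The derivative in (A4) is affine, with coefficient vector of size comparable to $|\theta-\theta'|$. Thus (A4) holds on one of $[-2,-1]$ and $[1,2]$.

Hence for $a_m=\kappa m^2$, any prior on $K$ and any $f$ satisfying (A1), two posterior draws of $(\mu,\sigma)$ agree to within $n^{-2+\varepsilon}$ with probability tending to 1. This includes normal $f$. On bounded sets, the corresponding division points of the two trees agree to the same order at every depth.

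An example satisfying the conditions of Theorem 4(ii) is $g_\theta(x)\propto e^{\theta x}$ on $(0,1)$, with $\theta$ uniform on $[-1,1]$.

### 3.2. *Scale mixtures with unbounded index.*

Let $g_\sigma$ be the exponential density with mean $\sigma$, as in Lavine's pressure vessel example, or the centered normal density with standard deviation $\sigma$. Put $s=1$ in the first case and $s=2$ in the second.

THEOREM 5. *Let $H$ be any fixed distribution on $(0,\infty)$ and let $f$ satisfy* (A1). *Suppose either that $a_m=\kappa m^2$, or that $a_m=2^m$ and $f$ is not in the centering family. Then*
$$r_n(H)\ge(1-o(1))\inf_{\sigma>0}r_n(\sigma).$$

PROOF. Take $D=n^{0.35}$ for the first sequence and $D=n^{0.05}$ for the second. Let $K_n=\{\sigma:D^{-1/s}\le\sigma\le2^D\}$, and let $H_n$ be $H$ conditioned on $K_n$. With $\theta=\log\sigma$, condition (A2) holds on $K_n$ with constant $CD$.

We first show that $H$ may be replaced by $H_n$. For $\sigma\notin K_n$, the interval $[1,2]$ lies in a cell $B$ of depth at least $D/3$. Let $\mathscr E$ be the event that at least $k=\lceil nF([1,2])/2\rceil$ of the first $n$ observations lie in $[1,2]$. Its complement is negligible under $f$. The $k$th moment of a $\mathrm{Beta}(a,a)$ variable is at most $(2/3)^{\min(a,k)}$. Under tree $\sigma$, therefore, $\mathscr E$ has probability at most
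$$2^nE[P(B)^k]\le2^n\prod_{m\le D/3}(2/3)^{\min(a_m,k)}\le\exp(-cn^{1.05}).$$

On a fixed compact set of positive $H$-mass, the bound on predictive densities in (6) holds on $\mathscr G$ for every subsample, since it uses only (2) and (3). The marginal likelihood there is at least $e^{-n\Lambda}\prod f(X_i)$. By Markov's inequality, $\pi_j(K_n^c)\le e^{-n}$ for $j=n,n+1$, outside a negligible event.

The variables $\log\pi_j(K_n)$ have polynomially bounded second moments. This follows from the crude bound after (2) and the fact that the likelihood ratio of the mixture to $f$ has mean at most 1. Hence
$$r_n(H)-r_n(H_n)=E\log\pi_{n+1}(K_n)-E\log\pi_n(K_n)$$
is negligible.

It remains to check (10) on $K_n$. For $a_m=2^m$ it follows from (S) and Theorem 3. For $a_m=\kappa m^2$, put $M=\max(0,\log_2\sigma)$ and $h=(M+\log n)^2/n$. The interval $(0,\min(1,\sigma))$ contains at least $c\min(1,\sigma)/h$ cells of length comparable to $h$. They have $\delta\le1/2$ and $\nu\ge ca_B$. By Lemma 2,
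$$nr_n(\sigma)\ge\frac{cn\min(1,\sigma)}{(M+\log n)^2},$$
which is at least $cn^{3/5}$ when $M\le n^{1/5}$.

When $M>n^{1/5}$, consider the cells with left endpoint 0 and depth between 1 and $M/2$. Their left children contain $(0,T]$, so $y_*$ is negligible, $\nu\asymp n$ and $t_B\ge ca_B$. Thus $nr_n(\sigma)\ge cM^3\ge cn^{3/5}$ again. Since $D^{3/2}=n^{0.525}$, condition (10) holds, and Theorem 3 completes the proof. □

Theorem 5 extends the risk comparison only. We have not proved an analogue of Theorem 4 for an unbounded index, and the exponent there may be different.
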